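# A fault-tolerant monotone projection algorithm for equilibrium and fixed point problems on countable networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A monotone projection algorithm is studied for monotone equilibrium problems and closed generalized asymptotically quasi-$\phi$-nonexpansive mappings distributed over a countable network. Delays may be unbounded, and an unknown, possibly infinite, set of faulty nodes may hold invalid data and send arbitrary messages. The space is reflexive, strictly convex and smooth, and both it and its dual have the Kadec-Klee property. If the sound nodes have a common solution and a redundancy condition holds, each of them converges strongly to the generalized projection of the initial point onto their solution set. The combinatorial form of this condition is necessary for every deterministic method with finitely many evaluations per round in two cases: complete networks, and finite or symmetric networks with a fault family of finite character. We also treat an infinite complete network with an unknown finite number of faults, in which every cofinite set of sound nodes determines the solution set. There a common solution can still be approximated strongly, but no such method always finds the nearest one.

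**MSC:** 47H09; 47J25; 90C33; 68W15

**Keywords:** generalized asymptotically quasi-$\phi$-nonexpansive mapping; equilibrium problem; generalized projection; asynchronous algorithm; Byzantine fault

## 1 Introduction and preliminaries

Let $E$ be a real Banach space with dual $E^*$, and let
$$Jx=\{x^*\in E^*:\langle x,x^*\rangle=\|x\|^2=\|x^*\|^2\}$$
be its normalized duality mapping. Strong and weak convergence are written $\to$ and $\rightharpoonup$. A space has the Kadec-Klee property if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ together imply $x_n\to x$. Throughout the paper we assume:

**(E)** $E$ is reflexive, strictly convex and smooth, and both $E$ and $E^*$ have the Kadec-Klee property.

Then $J$ is a single-valued bijection, and $J$ and $J^{-1}$ are norm-to-weak continuous [1]. The dual of a uniformly smooth space is uniformly convex, so (E) holds in every uniformly smooth, strictly convex space with the Kadec-Klee property. Put
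$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
We have $\phi(x,y)\ge(\|x\|-\|y\|)^2$, and $\phi(x,y)=0$ only if $x=y$. For fixed $y,y'$, the function $\phi(\cdot,y)-\phi(\cdot,y')$ is continuous and affine. If $D$ is nonempty, closed and convex, the generalized projection $\Pi_Dx$ is the unique minimizer of $\phi(\cdot,x)$ on $D$ [2].

Let $C\subset E$ be nonempty, closed and convex. Let $A:C\to E^*$ be continuous and monotone, let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous, and let $F:C\times C\to\mathbb R$ satisfy, for all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{s\downarrow0}F(sz+(1-s)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

We call $(F,A,\varphi)$ a *monotone triple*. The bifunction
$$\Theta(x,y)=F(x,y)+\langle Ax,y-x\rangle+\varphi(y)-\varphi(x)$$
again satisfies (A1)-(A4). The generalized mixed equilibrium problem asks for a point of
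$$GMEP(F,A,\varphi)=\{p\in C:\Theta(p,y)\ge0,\ \forall y\in C\}.$$

The fixed point set of $T:C\to C$ is denoted by $F(T)$. The mapping is *closed* if $x_n\to x$ and $Tx_n\to y$ imply $Tx=y$. It is *generalized asymptotically quasi-$\phi$-nonexpansive* [3] if $F(T)\neq\emptyset$ and there are nonnegative null sequences $\{\mu_k\}$, $\{\xi_k\}$ with
$$\phi(p,T^kx)\le(1+\mu_k)\phi(p,x)+\xi_k,\quad\forall x\in C,\ p\in F(T),\ k\ge1 .$$

The shrinking, or monotone, projection method is due to Takahashi, Takeuchi and Kubota [4]. Wu and Sun [5, Theorem 2.1] applied it to finitely many closed, asymptotically regular mappings of the above class and an arbitrary family of monotone triples. They proved strong convergence to the projection of the initial point onto the common solution set. That set was assumed nonempty and bounded, and the space uniformly smooth, strictly convex and Kadec-Klee. Related theorems hold with a Fréchet differentiable norm [6, 7], and for Bregman distances [8], recently with countable families of constraints [9]. In all of these results one process has access to every constraint, and every constraint satisfies the hypotheses. A single invalid constraint can remove the solution permanently.

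Distributed methods have been developed for finite networks. In $\mathbb R^d$, Fullmer and Morse [10] compute common fixed points of paracontractions. Bürger, Notarstefano and Allgöwer [11] exchange up to $d$ cutting planes per message, and tolerate nodes that stop. Nodes that lie can be tolerated only if the data are redundant [12]. The method of Zhu *et al.* [13] tolerates them in $\mathbb R^d$, under a graph condition that depends on $d$ and for a solution set with interior points. Liu and Vaidya [14] found exact conditions for intersecting sets in a finite network with at most $f$ faults, when nodes know and transmit their entire sets.

We use the following model. The set $V$ of nodes is finite or countably infinite. In each round $n=1,2,\dots$, a node first composes messages and then receives those that are due. A *schedule* specifies, for a message composed in round $m$, whether it is lost or in which round $n\ge m$ it arrives. Each node receives finitely many messages per round and knows their senders.

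The *graph* $\mathcal G$ of the schedule has an arc $u\to v$ if messages composed by $u$ in arbitrarily late rounds reach $v$. It is *symmetric* if the reverse of every arc is an arc. For $D\subset V$, the graph $\mathcal G-D$ is obtained by deleting the nodes of $D$. Its *strong components* are its classes of mutually reachable nodes. For $v\notin D$, let $R(v,D)$ be the set of nodes from which $v$ is reachable in $\mathcal G-D$, including $v$ itself.

An unknown set $\Lambda\subset V$ consists of *faulty* nodes. Nothing is assumed about their data or their messages. The other nodes are *sound*. A *fault family* is a nonempty family $\mathcal B$ of subsets of $V$ that is closed under taking subsets. Put
$$\overline{\mathcal B}=\{B\subset V:\text{every finite subset of }B\text{ belongs to }\mathcal B\}.$$
We say that $\mathcal B$ has *finite character* if $\overline{\mathcal B}=\mathcal B$. Examples are the sets with at most $f$ elements, and the sets with at most $f$ elements in each of a given collection of neighborhoods.

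The data of each sound node $v$ are as follows.

**(D)** The node holds closed generalized asymptotically quasi-$\phi$-nonexpansive mappings $T_i:C\to C$, $i\in I_v$, with sequences $\{\mu_{k,i}\}$, $\{\xi_{k,i}\}$, and monotone triples $(F_j,A_j,\varphi_j)$, $j\in\Delta_v$. The index sets are arbitrary. In round $n$ it uses subsets $I_{v,n}\subset I_v$ and $\Delta_{v,n}\subset\Delta_v$, possibly empty, and each index is used in infinitely many rounds. Its parameters $r_{n,j}$ satisfy $\inf_n r_{n,j}>0$ for each $j$.

For a sound node $v$ and a set $S$ of sound nodes, write
$$\Psi_v=C\cap\bigcap_{i\in I_v}F(T_i)\cap\bigcap_{j\in\Delta_v}GMEP(F_j,A_j,\varphi_j),\qquad \Psi_S=C\cap\bigcap_{v\in S}\Psi_v,\qquad\Psi=\Psi_{V\setminus\Lambda}.$$

**Remark 1.1** Several ingredients below are borrowed. The half-space determined by a projection goes back to Haugazeau [15]. Agreement is derived from monotone optimal values in [11]. Reach sets, and one parallel run for each guess of the faulty set, appear in Sakavalas, Tseng and Vaidya [16]. General fault families were studied by Hirt and Maurer [17]. The comparison of two consecutive powers of a mapping is a known device; see [18, Lemma 3.1]. Our impossibility proof adapts the indistinguishability argument of [19, 14] and the diagonal argument of Gold [20].

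In this paper, the theorem of Wu and Sun is extended to the above model. We then show that the redundancy condition cannot be weakened for the networks named in the abstract, and we treat the case in which no bound on the faults is known. To our knowledge, these are the first strong convergence theorems for such problems in infinite-dimensional spaces that allow arbitrarily behaving nodes. The following lemmas will be used.

**Lemma 1.2** [2] *Let $D$ be a nonempty closed convex subset of a reflexive, strictly convex and smooth Banach space. Then $\phi(z,\Pi_Dx)+\phi(\Pi_Dx,x)\le\phi(z,x)$ for every $x$ and every $z\in D$.*

**Lemma 1.3** ([21]; see also [5, Lemma 1.8]) *Let $(F,A,\varphi)$ be a monotone triple, $r>0$ and $x\in E$. There is exactly one point $u=Q_rx\in C$ such that*
$$\Theta(u,y)+\tfrac1r\langle y-u,Ju-Jx\rangle\ge0,\quad\forall y\in C.$$
*The set $GMEP(F,A,\varphi)$ is closed and convex, and each of its points $q$ satisfies $\phi(q,Q_rx)\le\phi(q,x)$.*

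The next two facts are known in similar settings. We prove them under (E).

**Lemma 1.4** *We have $\phi(q,z_n)\to0$ if and only if $z_n\to q$. In that case $Jz_n\to Jq$.*

*Proof* If $z_n\to q$, then $Jz_n\rightharpoonup Jq$, and so $\phi(q,z_n)\to0$. Conversely, let $\phi(q,z_n)\to0$. Then $\|z_n\|\to\|q\|$ and $\langle q,Jz_n\rangle\to\|q\|^2$. A weak cluster point $z^*$ of $\{Jz_n\}$ satisfies $\|z^*\|\le\|q\|$ and $\langle q,z^*\rangle=\|q\|^2$, so $z^*=Jq$. Hence $Jz_n\rightharpoonup Jq$, and the Kadec-Klee property of $E^*$ gives $Jz_n\to Jq$. It follows that $z_n\rightharpoonup q$, and the Kadec-Klee property of $E$ gives $z_n\to q$. □

**Lemma 1.5** *If $T:C\to C$ is closed and generalized asymptotically quasi-$\phi$-nonexpansive, then $F(T)$ is closed and convex.*

*Proof* Let $q$ lie in the closed convex hull of $F(T)$. Since $F(T)\ne\emptyset$, the sequence $\{T^kq\}$ is bounded. The affine functions $\psi_k=\phi(\cdot,T^kq)-\phi(\cdot,q)$ therefore have a common Lipschitz constant, and $\{z:\limsup_k\psi_k(z)\le0\}$ is closed and convex. This set contains $F(T)$, hence it contains $q$. Thus $\phi(q,T^kq)\to0$, and $T^kq\to q$ by Lemma 1.4. Closedness gives $Tq=q$. □

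To avoid assuming that $\Psi$ is bounded, we add one real variable. Fix $x_0\in E$, and give $X=E\times\mathbb R$ the norm $(\|z\|^2+t^2)^{1/2}$. This space is reflexive, strictly convex and smooth, and its functional $\phi$ is
$$\Phi\big((z,t),(y,s)\big)=\phi(z,y)+(t-s)^2 .$$
Set
$$w_0=(x_0,0),\qquad h(w)=\Phi(w,w_0),\qquad \widehat C=\{(z,t)\in C\times\mathbb R:\phi(z,x_0)\le t\}.$$
The set $\widehat C$ is closed and convex. The function $h$ is weakly lower semicontinuous and has bounded sublevel sets. Moreover,
$$w_k\rightharpoonup w\ \text{ and }\ \limsup_k h(w_k)\le h(w)\quad\Longrightarrow\quad w_k\to w. \tag{1.1}$$
Indeed, the real components converge, the norms of the components in $E$ then converge as well, and the Kadec-Klee property applies.

For $w'\in X$, define the closed convex set
$$H(w')=\{w\in X:h(w')+\Phi(w,w')\le h(w)\}.$$
We adjoin a symbol $\infty$ to $X$, with $\Pi_\emptyset w_0=\infty$, $h(\infty)=+\infty$ and $H(\infty)=\emptyset$. By Lemma 1.2,
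$$D\subset H(\Pi_Dw_0)\quad\text{for every closed convex }D\subset X. \tag{1.2}$$

For a sound node $v$ and $y\in C$, let $K_n^v(y)$ be the set of all $(z,t)\in X$ satisfying
$$\begin{aligned}
\phi(z,T_i^ky)-\phi(z,y)&\le\mu_{k,i}\big[\phi(z,y)-\phi(z,x_0)+t\big]+\xi_{k,i},&& i\in I_{v,n},\ k\in\{n,n+1\},\\
\phi(z,Q^j_{r_{n,j}}y)&\le\phi(z,y),&& j\in\Delta_{v,n},
\end{aligned}$$
where $Q^j_r$ is the mapping of Lemma 1.3 for the $j$th triple.

**Lemma 1.6** *Under* (D), *the following hold.*

(a) *$K_n^v(y)$ is closed and convex.*

(b) *If $(z,t)\in\widehat C$ and $z\in\Psi_v$, then $(z,t)\in K_n^v(y)$.*

(c) *If $y_n\in C$, $y_n\to q$, and $(q,t)\in K_n^v(y_n)$ for all $n$, then $q\in\Psi_v$.*

*Proof* Each defining inequality is continuous and affine in $(z,t)$, which gives (a). On $\widehat C$ the bracket is at least $\phi(z,y)$. So (b) follows from the definition of the mappings and Lemma 1.3.

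For (c), note that $\phi(q,y_n)\to0$. Fix $i\in I_v$, and let $n\to\infty$ through the rounds in which $i$ is used. The bracket at $(q,t)$ stays bounded, so $\phi(q,T_i^ny_n)\to0$ and $\phi(q,T_i^{n+1}y_n)\to0$. By Lemma 1.4, both $T_i^ny_n$ and $T_i(T_i^ny_n)$ tend to $q$. Since $T_i$ is closed, $T_iq=q$.

Now fix $j\in\Delta_v$, let $n\to\infty$ through the rounds in which $j$ is used, and put $u_n=Q^j_{r_{n,j}}y_n$. Then $\phi(q,u_n)\to0$, so $u_n\to q$ and $Ju_n-Jy_n\to0$. For $y\in C$, (A2) gives
$$\Theta_j(y,u_n)\le-\Theta_j(u_n,y)\le\frac1{r_{n,j}}\langle y-u_n,Ju_n-Jy_n\rangle\to0 .$$
By (A4), $\Theta_j(y,q)\le0$ for every $y\in C$. For $y\in C$, $0<s<1$ and $z_s=sy+(1-s)q$, we obtain
$$0=\Theta_j(z_s,z_s)\le s\,\Theta_j(z_s,y)+(1-s)\Theta_j(z_s,q)\le s\,\Theta_j(z_s,y).$$
Dividing by $s$ and using (A3), we get $\Theta_j(q,y)\ge0$. □

Finally, a *table* is a map $\tau$ from the subsets of $V$ to $X\cup\{\infty\}$, together with a finite set $P\subset V$, called its *support*, such that $\tau(B)=\tau(B\cap P)$ for all $B$. A table is thus a finite list. We write $B_k\to B$ if each node eventually belongs to $B_k$ exactly when it belongs to $B$. Since $V$ is countable, every sequence of subsets of $V$ has a convergent subsequence.

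## 2 Main results

**Theorem 2.1** *Let $E$ satisfy* (E), *let $C\subset E$ be nonempty, closed and convex, and let $x_0\in E$. Let $\mathcal B$ be a fault family with $\Lambda\in\mathcal B$. Assume that the sound nodes satisfy* (D) *and that $\Psi\neq\emptyset$. Under an arbitrary schedule, let each sound node $v$ generate, for $B\subset V$,*
$$\begin{cases}
C_1^v(B)=\widehat C,\\[2pt]
w_n^v(B)=\big(y_n^v(B),t_n^v(B)\big)=\Pi_{C_n^v(B)}w_0,\\[2pt]
\text{send the table }w_n^v(\cdot),\\[2pt]
C_{n+1}^v(B)=C_n^v(B)\cap K_n^v\big(y_n^v(B)\big)\cap\bigcap\{H(\tau(B)):(u,\tau)\in M_n^v,\ u\notin B\},
\end{cases}\tag{2.1}$$
*where $M_n^v$ is the set of pairs (sender, table) received in round $n$. Messages that are not tables are discarded, and $C_{n+1}^v(B)=\emptyset$ if $C_n^v(B)=\emptyset$. Let the output of $v$ be*
$$x_n^v=y_n^v(B_n^v),\qquad B_n^v\in\operatorname{argmin}\{h(w_n^v(B)):B\in\mathcal B,\ v\notin B\}. \tag{2.2}$$
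*Then the iteration is well defined, and each node computes finitely many projections per round. Moreover, $\{x_n^v\}$ converges strongly to $\Pi_\Psi x_0$ for every sound node $v$ with the following property:*

**(R)** *For each $B\in\overline{\mathcal B}$ with $v\notin B$, the graph $\mathcal G-(B\cup\Lambda)$ has a strong component $S\subset R(v,B\cup\Lambda)$ such that $\Pi_{\Psi_S}x_0=\Pi_\Psi x_0$.*

*Proof* By Lemmas 1.3 and 1.5, the sets $\Psi_S\supset\Psi$ are nonempty, closed and convex. Put $p=\Pi_\Psi x_0$ and $\hat p=(p,\phi(p,x_0))\in\widehat C$. The argument has five steps. The first four use neither $\mathcal B$ nor (R).

*Step 1. Show that $C_n^v(B)$ is closed and convex, and that $C_n^v(B)=C_n^v(B\cap P_n^v)$ for some finite set $P_n^v$.*

We use induction on $n$, simultaneously for all sound nodes, starting with $P_1^v=\emptyset$. If the claim holds up to $n$, then the messages composed by sound nodes up to round $n$ are tables. The set $C_{n+1}^v(B)$ is closed and convex by Lemma 1.6(a). Let $P_{n+1}^v$ be the union of $P_n^v$, the senders occurring in $M_n^v$, and the supports of their tables. This set is finite, and every term in the last line of (2.1) depends only on $B\cap P_{n+1}^v$.

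In particular, $w_n^v(\cdot)$ takes finitely many values, so the minimum in (2.2) is attained.

*Step 2. Show that $\hat p\in C_n^v(\Lambda)$ for all $n$ and all sound $v$.*

This is clear for $n=1$. Suppose that it holds up to $n$ for all sound nodes. Lemma 1.6(b) gives $\hat p\in K_n^v(y_n^v(\Lambda))$. If $(u,\tau)\in M_n^v$ and $u\notin\Lambda$, then $\tau=w_m^u(\cdot)$ for some $m\le n$. By (1.2), $\hat p\in C_m^u(\Lambda)\subset H(\tau(\Lambda))$. This completes the induction, and it follows that
$$h(w_n^v(\Lambda))\le h(\hat p). \tag{2.3}$$

*Step 3. Show that the projections converge along convergent guesses.*

For a sound node $v$, define
$$C^v(B)=\bigcap_nC_n^v(B),\qquad w^v(B)=\Pi_{C^v(B)}w_0,\qquad g^v(B)=h(w^v(B))\in[0,+\infty].$$
We claim the following.

(∗) *Let $n_k\to\infty$ and $B_k\to B$, and suppose that $\lambda=\limsup_kh(w_{n_k}^v(B_k))$ is finite. Then $g^v(B)\le\lambda$. If also $\lambda\le g^v(B)$, then $w_{n_k}^v(B_k)\to w^v(B)$.*

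For large $k$, the points $w_{n_k}^v(B_k)$ lie in a bounded subset of $X$. Fix $m$. For large $k$ we have $n_k\ge m$ and $B_k\cap P_m^v=B\cap P_m^v$. Hence
$$w_{n_k}^v(B_k)\in C_{n_k}^v(B_k)\subset C_m^v(B_k)=C_m^v(B).$$
The last set is weakly closed. So every weak cluster point $w$ of the sequence belongs to $C^v(B)$ and satisfies $h(w)\le\lambda$. Such a point exists by reflexivity, and therefore $g^v(B)\le\lambda$. If $\lambda\le g^v(B)$, then $w$ minimizes $h$ on $C^v(B)$, so $w=w^v(B)$. The whole sequence then converges weakly to $w^v(B)$, and (1.1) proves (∗).

For fixed $B$, the numbers $h(w_n^v(B))$ are nondecreasing and at most $g^v(B)$. Applying (∗) to a constant sequence of sets gives
$$h(w_n^v(B))\uparrow g^v(B),\qquad\text{and}\qquad w_n^v(B)\to w^v(B)\ \text{ if }g^v(B)<\infty. \tag{2.4}$$

*Step 4. Show that the nodes of a strong component agree on a solution of their problems, whatever the guess.*

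Precisely, let $v\notin B\cup\Lambda$ and $g^v(B)<\infty$, and let $S\subset R(v,B\cup\Lambda)$ be a strong component of $\mathcal G-(B\cup\Lambda)$. We claim that there is a point $(y,t)\in\widehat C$ such that
$$y\in\Psi_S,\qquad h(y,t)\le g^v(B),\qquad\text{and}\qquad w^v(B)=(y,t)\ \text{ if }h(y,t)=g^v(B). \tag{2.5}$$

Consider an arc $u\to u'$ of $\mathcal G-(B\cup\Lambda)$ with $g^{u'}(B)<\infty$. For infinitely many $m$, the table $w_m^u(\cdot)$ reaches $u'$. Since $u\notin B$, it is used for the guess $B$, and so $w^{u'}(B)\in H(w_m^u(B))$. For these $m$ we have $w_m^u(B)\ne\infty$ and
$$h(w_m^u(B))+\Phi\big(w^{u'}(B),w_m^u(B)\big)\le g^{u'}(B).$$
By (2.4), $g^u(B)$ is finite and $w_m^u(B)\to w^u(B)$. The norm-to-weak continuity of $J$ now yields
$$g^u(B)+\Phi\big(w^{u'}(B),w^u(B)\big)\le g^{u'}(B).$$
Thus $g^u(B)\le g^{u'}(B)$, and equality forces $w^u(B)=w^{u'}(B)$. Both statements extend from arcs to directed paths ending at a node with a finite value.

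Every $u\in S$ reaches $v$, so $g^u(B)\le g^v(B)<\infty$. Any two nodes of $S$ reach each other, so $w^u(B)$ is the same point $(y,t)$ for all $u\in S$. A path from $S$ to $v$ gives the last two assertions of (2.5). Finally, for $u\in S$ we have $y_n^u(B)\to y$, and $(y,t)\in K_n^u(y_n^u(B))$ for all $n$. By Lemma 1.6(c), $y\in\Psi_u$.

*Step 5. Show that $x_n^v\to p$ if $v$ satisfies* (R).

Since $\Lambda\in\mathcal B$ and $v\notin\Lambda$, (2.2) and (2.3) give $h(w_n^v(B_n^v))\le h(\hat p)$. In particular, $x_n^v$ is defined.

From any subsequence, extract a further subsequence $\{n_k\}$ such that $B_{n_k}^v\to B$ for some $B$. Then $v\notin B$. Every finite subset of $B$ is contained in some $B_{n_k}^v$, so $B\in\overline{\mathcal B}$. With $\lambda=\limsup_kh(w_{n_k}^v(B_{n_k}^v))$, statement (∗) gives $g^v(B)\le\lambda\le h(\hat p)$.

Take $S$ from (R) and $(y,t)$ from (2.5). Since $y\in\Psi_S$ and $p=\Pi_{\Psi_S}x_0$, we have $t\ge\phi(y,x_0)\ge\phi(p,x_0)\ge0$. Hence
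$$h(\hat p)=\phi(p,x_0)+\phi(p,x_0)^2\le\phi(y,x_0)+t^2=h(y,t)\le g^v(B)\le\lambda\le h(\hat p).$$
Equality holds throughout. Therefore $\phi(y,x_0)=\phi(p,x_0)$, and $y=p$ by uniqueness of the projection onto $\Psi_S$. Also $w^v(B)=(y,t)$ by (2.5). Since $\lambda=g^v(B)$, statement (∗) gives $x_{n_k}^v\to p$.

Every subsequence of $\{x_n^v\}$ thus has a subsequence converging to $p$, and the theorem follows. □

**Remark 2.2** With one node and $\mathcal B=\{\emptyset\}$, condition (R) holds automatically. Theorem 2.1 then gives the conclusion of [5, Theorem 2.1] without uniform smoothness, asymptotic regularity, boundedness of $\Psi$, or finiteness of the family of mappings.

The iteration of [5] is also covered. Our proof uses the sets $K_n^v(y)$ only through Lemma 1.6. Under the hypotheses of [5], the cuts used there, multiplied by $\mathbb R$, have properties (a)-(c) by Steps 2-4 of the proof in [5]. For such cuts and one node, (2.1) produces exactly the sequence of [5], because $s\mapsto s+s^2$ is increasing on $[0,\infty)$.

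**Remark 2.3** Infinitely many faults are allowed. Let $V=\mathbb Z$, with $u\to v$ whenever $0<|u-v|\le2f+1$. Let $\mathcal B$ consist of the sets having at most $f$ points in every block of $2f+1$ consecutive integers. Suppose that each constraint is held by all sound nodes of at least one block. For $B,\Lambda\in\mathcal B=\overline{\mathcal B}$, every block contains a node outside $B\cup\Lambda$. Hence $\mathcal G-(B\cup\Lambda)$ is strongly connected and holds every constraint, so (R) is satisfied. Here $\Lambda$ may have density $f/(2f+1)$.

The nodes need not know $\mathcal G$, and only the entries indexed by finite members of $\mathcal B$ need to be stored or sent. Their number may be large: it is $\sum_{i\le f}\binom mi$ for $m$ nodes and at most $f$ faults. No rate of convergence is claimed.

We next show that the redundancy requirement is sharp. Fix a fault family $\mathcal B$ and a schedule that delivers messages only along arcs of its graph $\mathcal G$. Fix also a family $\mathcal S$ of subsets of $V$ that is closed under taking supersets and contains $V\setminus\Lambda$ for every $\Lambda\in\mathcal B$. Its members are the sets of nodes promised to determine the solution set.

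An *instance* consists of a set $\Lambda\in\mathcal B$, data (D) for the sound nodes, and messages for the faulty nodes. It is *$\mathcal S$-redundant* if $\Psi\ne\emptyset$ and $\Psi_S=\Psi$ for every $S\in\mathcal S$ disjoint from $\Lambda$. It is *elementary* if each sound node holds no triple and holds a sequence of mappings, each of which is the identity or a constant, with $\mu_{k,i}=\xi_{k,i}=0$.

A *method* is any deterministic rule by which a node, in each round, makes finitely many evaluations of its own mappings, outputs a point and composes messages. The rule may use the node's entire history, as well as $x_0$, $\mathcal B$, $\mathcal S$ and the schedule. Memory and messages are unrestricted.

**Theorem 2.4** *Let $E$ satisfy* (E), *let $C\subset E$ be closed and convex with more than one point, and let $x_0\in E$. Assume that either*

(α) *$\mathcal B$ has finite character and $\mathcal G$ is finite or symmetric, or*

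(β) *$\mathcal G$ is complete.*

*Then the following statements are equivalent.*

(i) *$R(v,B\cup\Lambda)\in\mathcal S$ whenever $\Lambda\in\mathcal B$, $B\in\overline{\mathcal B}$ and $v\notin B\cup\Lambda$.*

(ii) *In every $\mathcal S$-redundant instance,* (2.1)-(2.2) *converges strongly to $\Pi_\Psi x_0$ at every sound node.*

(iii) *Some method converges weakly to $\Pi_\Psi x_0$ at every sound node in every elementary $\mathcal S$-redundant instance.*

*Proof* (i) ⇒ (ii). Let $v$ be sound, let $B\in\overline{\mathcal B}$ with $v\notin B$, and put $D=B\cup\Lambda$. If $\mathcal G$ is symmetric, which includes case (β), then $S=R(v,D)$ is a strong component of $\mathcal G-D$. If $\mathcal G$ is finite, choose $u\in R(v,D)$ for which $S=R(u,D)$ has the least cardinality. For $u'\in S$ we have $R(u',D)\subset S$, and hence $R(u',D)=S$. So $S$ is again a strong component contained in $R(v,D)$. In both cases $S\in\mathcal S$ by (i), so $\Psi_S=\Psi$. Thus (R) holds and Theorem 2.1 applies.

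(ii) ⇒ (iii). On elementary instances, (2.1)-(2.2) is a method if each node uses its first $n$ mappings in round $n$ and ties are broken by a fixed rule.

(iii) ⇒ (i). Fix a method as in (iii), and suppose that $R=R(v,B\cup\Lambda)\notin\mathcal S$ for some $v,B,\Lambda$ as in (i). Replacing $B$ by $B\setminus\Lambda$, we may assume that $B\cap\Lambda=\emptyset$. Put $p_0=\Pi_Cx_0$ and choose $a\in C\setminus\{p_0\}$. No subset of $R$ belongs to $\mathcal S$, while $V\setminus\Lambda\in\mathcal S$. This gives the following observation.

(†) *An elementary instance with faulty set $\Lambda$, in which $\Psi_u=C$ for $u\in R$ and $\Psi_u=\{a\}$ for all other sound $u$, is $\mathcal S$-redundant and has $\Psi=\{a\}$.*

An instance in which all mappings of sound nodes are identities is also $\mathcal S$-redundant, and it has $\Pi_\Psi x_0=p_0$.

*Case 1: $B\in\mathcal B$.* We run two instances together. In the first, the faulty set is $\Lambda$, the nodes of $R$ hold identities, and the other sound nodes hold the constant $a$. In the second, the faulty set is $B$ and all sound nodes hold identities. In each instance, let every faulty node send the messages that it sends, as a sound node, in the other instance. Since $B\cap\Lambda=\emptyset$, this defines both runs by induction on the round.

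Every arc ending in $R$ starts in $R\cup B\cup\Lambda$. By induction, the nodes of $R$ have the same histories in both runs. So the outputs of $v$ coincide, although they must converge weakly to $a$ in the first run and to $p_0$ in the second. This is a contradiction.

*Case 2: $B\notin\mathcal B$.* Then (β) holds, $R=V\setminus(B\cup\Lambda)$, and $B=\{b_1,b_2,\dots\}$ is infinite. Choose $\ell\in E^*$ with $\langle a-p_0,\ell\rangle=1$. We construct runs $0,1,2,\dots$ in which all nodes follow the method. In run $0$ all mappings are identities. In run $k$, one mapping at each of $b_1,\dots,b_k$ is the constant $a$, and all the others are identities.

Run $k$ is a valid run for the faulty set $\{b_1,\dots,b_k\}\in\mathcal B$. Therefore the outputs $x_n^v$ converge weakly to $p_0$ in this run. Choose a round $n_k$, larger than those chosen before, such that
$$\langle x_{n_k}^v-p_0,\ell\rangle<\tfrac12 .$$
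Some mapping of $b_{k+1}$ has not been evaluated up to round $n_k$. Replace it by the constant $a$ to obtain run $k+1$. This run agrees with run $k$ through round $n_k$.

Now make all of these replacements. The resulting run agrees with run $k$ through round $n_k$, for every $k$, so the outputs of $v$ do not converge weakly to $a$. But it is a valid run of an instance of type (†), in which the nodes of $\Lambda$ happen to follow the method. This contradicts (iii). □

**Remark 2.5** Let $|V|=m\ge2f+2$, $\mathcal B=\{B:|B|\le f\}$ and $\mathcal S=\{S:|S|\ge m-2f\}$. Then (i) says that $\mathcal G$ remains strongly connected after deleting any $2f$ or fewer nodes. Liu and Vaidya [14, Theorem 4] proved this connectivity necessary even when entire sets are transmitted. Theorem 2.4 shows that it is sufficient in any dimension, with unbounded delays, when the sets are accessible only through mappings and resolvents and only projections are transmitted. Outside cases (α) and (β), we claim only the sufficiency of (R).

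By Theorem 2.4, a fault family with a large closure $\overline{\mathcal B}$ can put the nearest solution out of reach. A different output rule still converges. Let $\mathcal B_1\subset\mathcal B_2\subset\cdots$ be fault families of finite character, and let $v_1,v_2,\dots$ list all nodes, with repetitions allowed. For a sound node $v$ and a family $Z$ of subsets of $V$, put
$$m_n(Z)=\min\{h(w_n^v(B)):B\in Z\},\qquad m_n(\emptyset)=+\infty .$$
In round $n$, node $v$ proceeds as follows.

1. Let $k_n$ be the least $k$ such that $m_n(\{B\in\mathcal B_k:v\notin B\})\le k$. Put $Z_{n,0}=\{B\in\mathcal B_{k_n}:v\notin B\}$.
2. For $j=1,\dots,n$, split $Z_{n,j-1}$ into the sets that omit $v_j$ and those that contain it. Let $Z_{n,j}$ be the part with the smaller value of $\lceil2^jm_n(\cdot)\rceil$, taking the first part in case of a tie.
3. Choose $B_n\in Z_{n,n}$ attaining $m_n(Z_{n,n})$, and output $\tilde x_n^v=y_n^v(B_n)$.

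**Theorem 2.6** *Let $E$, $C$ and $x_0$ be as in Theorem 2.1. Assume that the sound nodes satisfy* (D) *and run* (2.1) *under an arbitrary schedule, that $\Psi\ne\emptyset$, and that $\Lambda\in\bigcup_k\mathcal B_k$. Then for every sound node $v$, the sequence $\{\tilde x_n^v\}$ converges strongly. Its limit belongs to $\Psi_S$, where $S$ is the strong component of $v$ in $\mathcal G-(B\cup\Lambda)$ for some $B\in\bigcup_k\mathcal B_k$ with $v\notin B$.*

*Proof* Steps 1-4 of the proof of Theorem 2.1 remain valid. By (2.3), $k_n$ exists and does not exceed any $k$ with $\Lambda\in\mathcal B_k$ and $k\ge h(\hat p)$. For fixed $Z$, the numbers $m_n(Z)$ are nondecreasing in $n$. So $\{k_n\}$ is nondecreasing, and it is eventually equal to some $k$. The splitting rule gives
$$m_n(Z_{n,j})\le m_n(Z_{n,j-1})+2^{-j}. \tag{2.6}$$
In particular, $m_n(Z_{n,j})\le k_n+1$, and all the families $Z_{n,j}$ are nonempty.

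We show by induction on $j$ that $Z_{n,j}$ equals a fixed family $Z_j$ for large $n$. This holds for $j=0$. If it holds for $j-1$, then the two parts compared at stage $j$ are eventually fixed. Their rounded values form nondecreasing sequences of integers or $+\infty$. Each sequence is therefore eventually constant or tends to infinity, and the smaller of the two values is bounded. So the choice is eventually constant.

Let $B$ consist of the nodes $v_j$ that belong to the members of $Z_j$. Then $v\notin B$, and $Z_j$ consists of the members of $Z_0$ that agree with $B$ on $\{v_1,\dots,v_j\}$. Since each $Z_j$ is nonempty and $\mathcal B_k$ has finite character, $B\in\mathcal B_k$. Hence $B\in Z_j$ for every $j$, and $B_n\to B$.

For fixed $j$ and large $n$, (2.6) and (2.4) yield
$$h(w_n^v(B_n))\le m_n(Z_j)+2^{-j}\le g^v(B)+2^{-j}.$$
Thus $\limsup_nh(w_n^v(B_n))\le\min\{k+1,\,g^v(B)\}$. By (∗), $g^v(B)$ is finite and $w_n^v(B_n)\to w^v(B)$. Apply Step 4 to the strong component $S$ of $v$. Since $v\in S$, the common point found there is $w^v(B)$, and its first component lies in $\Psi_S$. □

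**Corollary 2.7** *Let $E$, $C$ and $x_0$ be as in Theorem 2.4, let $V$ be infinite, and let $\mathcal G$ be complete. Consider instances in which $\Lambda$ is finite, $\Psi\neq\emptyset$, and $\Psi_S=\Psi$ for every cofinite set $S$ of sound nodes. With $\mathcal B_k=\{B:|B|\le k\}$, every sequence $\{\tilde x_n^v\}$ of a sound node converges strongly to a point of $\Psi$, which may depend on $v$. However, no method converges, even weakly, to $\Pi_\Psi x_0$ at all sound nodes in all elementary instances of this kind.*

*Proof* The component $S$ in Theorem 2.6 is cofinite, which proves the first assertion. For the second, let $\mathcal B$ be the family of finite sets and $\mathcal S$ the family of cofinite sets. Condition (i) of Theorem 2.4 fails for $\Lambda=\emptyset$ and $B=V\setminus\{v\}\in\overline{\mathcal B}$. □

When there are no faults, each table has a single entry, and Theorem 2.1 takes the following form.

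**Corollary 2.8** *Let $E$, $C$ and $x_0$ be as in Theorem 2.1. Assume that all nodes are sound and satisfy* (D), *that $\Psi\neq\emptyset$, and that $\mathcal G$ is strongly connected. Let*
$$\begin{cases}
C_1^v=\widehat C,\\
(x_n^v,t_n^v)=\operatorname{argmin}\{\phi(z,x_0)+t^2:(z,t)\in C_n^v\},\\
\text{send }(x_n^v,t_n^v),\\
C_{n+1}^v=C_n^v\cap K_n^v(x_n^v)\cap\bigcap\{H(w):w\text{ is received by }v\text{ in round }n\}.
\end{cases}$$
*Then $\{x_n^v\}$ converges strongly to $\Pi_\Psi x_0$ for every $v\in V$.*

**Remark 2.9** In comparison with [10, 11], Corollary 2.8 allows infinite-dimensional spaces and infinite networks. Each message consists of one vector and one number, whatever the dimension, and the mappings need only be closed rather than continuous. Unlike the method of [11], ours retains all earlier cuts.
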